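\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\SG}{\mathcal{G}}
\newcommand{\SV}{\mathcal{V}}
\newcommand{\SN}{\mathcal{N}}
\newcommand{\PoA}{\mathsf{PoA}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Why You Should Charge Your Friends a Random Amount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A good bought by one of the $n$ nodes of a social network can be lent to anyone within $k$ hops. A fixed access cost is known to improve the best equilibrium, but the worst one can still buy $\Omega(n/k)$ times too many goods. We show that random access costs bring every equilibrium within a logarithmic factor of the optimum. In our game, each node privately draws its fee uniformly between zero and the price of the good. Lenders pay for a license, the fee is waived for a borrower with two or more lenders, and a node with no lender buys its own copy. First, on every network, every Bayes--Nash equilibrium has expected cost at most $1+2\ln\Delta$ times the optimum, where $\Delta$ is the size of the largest $k$-hop neighborhood and the license costs as much as the good. A more expensive license gives $(1+o(1))\ln\Delta$, which is optimal among symmetric games with independent lending decisions. Second, uniformity is essentially necessary: with the former license, a fee distribution gives a polylogarithmic price of anarchy if and only if it is uniform up to polylogarithmic factors at all scales above roughly $1/n$. Third, with unequal prices, travel costs and partial information, the ratio to the best strategy profile is logarithmic in the gain from sharing.
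\end{abstract}

\section{Introduction}
\label{sec:intro}
Many goods need to be owned by only a few people. One microscope can serve several laboratories, and one ladder can serve a street. When such goods travel along a social network, the cheapest way to serve everyone is for a minimum dominating set to buy them. Self-interested nodes can do far worse. On a star, every leaf may buy a copy while the center borrows.

Shin, Lee, Eswaran and Procaccia~\cite{SLEP17} proposed that borrowers pay owners a fixed \emph{access cost}. They proved that, for a suitable cost, some equilibrium is socially optimal. They also proved that the worst equilibrium does not improve: with sharing over $k$ hops, the price of anarchy is $\Omega(n/k)$ for every access cost. An organization that introduces a fee does not get to choose the equilibrium. We therefore ask whether some way of charging makes \emph{all} equilibria good, without collecting reports or computing who should buy.

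The obstacle is that an inefficient owner hides the demand it serves. Suppose that a hub could replace a thousand small owners. While they serve their friends, nobody needs the hub, and it has no reason to buy.

Our remedy is to draw each node's fee privately and uniformly at random, and to charge it only to borrowers who have no other lender. A node that expects $e$ such borrowers declines to lend when its fee is below a threshold of order $1/e$. This happens with probability of order $1/e$. Thus each prospective lender, \emph{whatever its size}, leaves about one friend unserved in expectation. The hub now sees about a thousand customers. Unserved demand has become a measure of wasted purchases.

To make this work, we let a node that finds no lender buy a copy later, and we charge lenders for a license. Our contributions are the following.
\begin{itemize}
\item \emph{Efficiency of All Equilibria:} When the license costs as much as the good, the price of anarchy is at most $1+2\ln\Delta$ on every network, where $\Delta\le n$ is the size of the largest $k$-hop neighborhood. For $k=1$ it is constant on forests and planar networks. A license tuned to $\Delta$ gives $(1+o(1))\ln\Delta$, the leading term in the guarantee of the centralized greedy algorithm.
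\item \emph{Mechanism Design:} For the first of these licenses, we characterize the fee distributions with a polylogarithmic price of anarchy. We also show that polynomial inefficiency returns if we drop the license, charge borrowers who have several lenders, or make the draws public.
\item \emph{Robustness:} A logarithmic bound, relative to the best strategy profile, holds with unequal prices, travel costs and arbitrary finite information structures. In the basic model, a local adjustment rule based on expected payoffs achieves ratio $3+2\ln\Delta$ on average, in time that depends only on $\Delta$.
\end{itemize}

Section~\ref{sec:game} defines the game. Section~\ref{sec:analysis} analyzes its equilibria, and Section~\ref{sec:dynamics} treats dynamics. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes.

\section{Our Models}
\label{sec:game}
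We recall the setting of~\cite{SLEP17} and then change the way in which borrowers are charged.

\subsection{Shareable Goods with Fixed Access Costs}
The players are the nodes $\SV=\{1,\dots,n\}$, $n\ge2$, of an undirected network $\SG$. Let $\SN_i$ be the set of nodes within $k\ge1$ hops of $i$, including $i$, and let $\Delta=\max_i|\SN_i|$. A good has \emph{price} $p>0$, and access to it gives \emph{benefit} $b>p$. One good owned by $i$ can serve all of $\SN_i$. A set of nodes is \emph{dominating} if it meets every $\SN_j$. We write $\gamma$ for the smallest size of a dominating set, so that $n/\gamma\le\Delta$.

In the \emph{shareable goods game} (SGG), borrowing is free. In the game \emph{with access costs} (SGG-AC), each borrower selects an owner and pays it a fixed amount $a<p$. In both, it is an equilibrium for all leaves of a star to buy when $k=1$. This remains true under any fees of at most $p$, provided that money changes hands only for loans and a leaf without a lender must buy at once or go without.

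\subsection{Shareable Goods Game with Random Access Costs (SGG-RC)}
Our game has a parameter $\ell>0$ and proceeds in three steps.
\begin{enumerate}
\item Each node $i$ privately receives an independent draw $\theta_i$, uniform on $[0,1]$. Its access cost is $\theta_ip$.
\item Each node simultaneously chooses to \emph{lend} or to \emph{wait}. A lender buys the good and pays $\ell p$ for a \emph{license}. This payment is divided equally among the other nodes.
\item Consider a waiting node $j$. If $\SN_j$ contains exactly one lender $i$, then $j$ is a \emph{captive borrower} of $i$ and pays it $\theta_ip$. If $\SN_j$ contains several lenders, the fee is \emph{waived}. If it contains none, $j$ \emph{buys late}: it gets a copy at price $p$, too late to lend it.
\end{enumerate}
The waiver is what price competition would produce if $\theta_ip$ were a cap on $i$'s fee, since an extra loan costs a lender nothing.

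\begin{table}[t]
\centering
\caption{\label{tab:utility}Utility of node $i$ in an SGG-RC, apart from license receipts.}
\begin{tabular}{c|c|c}
\toprule
state & conditions & utility\\
\midrule
\textbf{lend} & $i$ lends and has $f$ captive borrowers & $b-(1+\ell)p+\theta_ipf$\\
\textbf{free ride} & $i$ waits, $\SN_i$ has at least two lenders & $b$\\
\textbf{rent} & $i$ waits, $j$ is the only lender in $\SN_i$ & $b-\theta_jp$\\
\textbf{buy late} & $i$ waits, $\SN_i$ has no lender & $b-p$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:utility} lists the utilities. A node's license receipts do not depend on its own action, so we omit them. (Dividing each license among the lender's friends would work equally well.) All fees and licenses are transfers between nodes, so the budget is balanced. Every node gets access, and every node can guarantee itself $b-p$ by waiting.

We will also consider draws from another distribution on $[0,1]$, with distribution function $F(z)=\Pr[\theta_i\le z]$. Draws are uniform unless stated otherwise.

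\section{Analysis of Equilibria}
\label{sec:analysis}
We first describe the equilibria and bound their cost. We then determine which fee distributions admit such a bound, and finally generalize the model.

\subsection{Definition and Existence of Equilibria}
A \emph{strategy} maps a node's draw to a possibly randomized action.

\begin{definition}[Equilibrium]
A strategy profile is a \emph{(Bayes--Nash) equilibrium} if, for every node and almost every draw, the node's action maximizes its expected utility given the other strategies.
\end{definition}

Fix a strategy profile. Let $q_i$ be the probability that $i$ lends, and let $r_i=1-q_i$. The decisions are independent, so $j$ buys late with probability
\[
x_j=\prod_{i\in\SN_j}r_i .
\]
Let $e_i$ be the expected number of captive borrowers that $i$ would have if it lent. Then
\begin{equation}\label{eq:e}
e_i=\sum_{j\in\SN_i\setminus\{i\}}\ \prod_{h\in\SN_j\setminus\{i\}}r_h,
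\qquad\text{and so}\qquad
r_ie_i=\sum_{j\in\SN_i\setminus\{i\}}x_j .
\end{equation}
Let $w_ip$ be the expected amount that $i$ would spend if it waited, and put $c_i=1+\ell-w_i$. A waiting node never spends more than $p$, and it spends $p$ when it has no lender. Hence
\begin{equation}\label{eq:c}
x_i\le w_i\le1,\qquad \ell\le c_i\le1+\ell-x_i .
\end{equation}
Neither $e_i$ nor $c_i$ depends on $i$'s draw or strategy. With draw $\theta$, the gain of $i$ from lending instead of waiting is
\begin{equation}\label{eq:gain}
p\,(\theta e_i-c_i).
\end{equation}
With uniform draws, a profile is therefore an equilibrium exactly when each node $i$ lends for the draws above the cutoff
\begin{equation}\label{eq:cutoff}
r_i=\frac{c_i}{\max(c_i,e_i)}
\end{equation}
and waits for those below it, up to a set of probability zero.

\begin{theorem}[Existence of Equilibria]\label{thm:exist}
An SGG-RC has an equilibrium for every distribution $F$. The same holds if some nodes are forced to wait.
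\end{theorem}
\begin{proof}
Write $\theta_i=F^{-1}(v_i)$, where $F^{-1}$ is the quantile function and $v_i$ is uniform on $[0,1]$. A node can generate $v_i$ from $\theta_i$ by randomizing at atoms. Consider the strategies that lend exactly when $v_i>r_i$. Since \eqref{eq:gain} is nondecreasing in $\theta$, one of them is always a best response. Under such strategies, $e_i$ and $w_i$ are continuous functions of the other nodes' cutoffs, and $i$'s expected utility is
\[
b-w_ip+p\int_{r_i}^1\bigl(F^{-1}(v)e_i-c_i\bigr)\,dv .
\]
This is continuous in all cutoffs and concave in $r_i\in[0,1]$. Kakutani's fixed point theorem, applied to the nodes that are free to choose, gives an equilibrium.
\end{proof}

\subsection{Social Inefficiency in Equilibria}
Everyone obtains the benefit $b$ and transfers cancel, so outcomes differ in welfare only through the number of goods bought.

\begin{definition}[Social Cost]
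The \emph{social cost} of a strategy profile is the expected amount spent on goods. It equals $p(Q+X)$, where $Q=\sum_iq_i$ and $X=\sum_jx_j$.
\end{definition}

The lenders and late buyers together always form a dominating set. The minimum social cost is thus $\gamma p$, the same benchmark as in~\cite{SLEP17}.

\begin{definition}[Price of Anarchy]
The \emph{price of anarchy} $\PoA$ is the supremum of $(Q+X)/\gamma$ over all equilibria.
\end{definition}

\begin{table}[t]
\centering
\caption{\label{tab:analysis}Worst-case $\PoA$ for $k=1$. Here $\ell=1$ unless stated, and $\widetilde\Theta$ hides a factor of $\log n$.}
\begin{tabular}{l|c|c}
\toprule
game & $\PoA$ & source\\
\midrule
SGG, and SGG-AC with any access cost & $\Theta(n)$ & \cite{SLEP17}\\
\midrule
SGG-RC, uniform draws & $\le1+2\ln n$ & Theorem~\ref{thm:main}\\
SGG-RC, uniform draws, $\ell=\sqrt{\ln n}$ & $(1+o(1))\ln n$ & Theorems~\ref{thm:main}, \ref{thm:tight}\\
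SGG-RC, uniform draws, planar networks & $<22$ & Theorem~\ref{thm:sparse}\\
SGG-RC, $F(z)=z^\beta$, $0<\beta<1$ & $\widetilde\Theta(n^{1-\beta})$ & Theorem~\ref{thm:char}\\
SGG-RC, $F(z)=z^\beta$, $\beta>1$ & $\widetilde\Theta(n^{1-1/\beta})$ & Theorem~\ref{thm:char}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:analysis} compares our bounds with those for fixed access costs. The main result is the following.

\begin{theorem}[PoA in SGG-RC]\label{thm:main}
With uniform draws, for every network, every $k\ge1$ and every $\ell\ge1$,
\[
\PoA\le\ell+\Bigl(1+\frac1\ell\Bigr)\ln\frac n\gamma .
\]
In particular, $\PoA\le1+2\ln\Delta$ if $\ell=1$. If $\Delta\ge3$ and $\ell=\sqrt{\ln\Delta}$, then $\PoA\le\ln\Delta+2\sqrt{\ln\Delta}$.
\end{theorem}

The proof rests on two claims. The first says that no neighborhood has much unserved demand, while the neighborhood of each possible lender has some.

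\begin{claim}\label{claim:demand}
In every equilibrium with uniform draws, each node $i$ satisfies
\[
\text{(a) }\sum_{j\in\SN_i}x_j\le1+\ell,
\qquad
\text{(b) }\sum_{j\in\SN_i\setminus\{i\}}x_j\ge\ell\ \text{ if }q_i>0 .
\]
\end{claim}
\begin{proof}
By \eqref{eq:cutoff}, $r_ie_i\le c_i$, with equality if $q_i>0$. Apply \eqref{eq:e} and \eqref{eq:c}.
\end{proof}

The second claim says that the same unserved demand cannot support many lenders, because together they would serve it.

\begin{claim}\label{claim:entropy}
Let $H=\sum_jx_j\ln(1/x_j)$, where terms with $x_j=0$ are zero. For every strategy profile and every $\tau>0$,
\[
\sum_iq_i\sum_{j\in\SN_i}x_j\ \le\ H\ \le\ X\Bigl(\ln\frac1\tau-1\Bigr)+\tau n .
\]
\end{claim}
\begin{proof}
Since $r_i\le\exp(-q_i)$, every $j$ satisfies
\begin{equation}\label{eq:log}
x_j\sum_{i\in\SN_j}q_i\le x_j\ln(1/x_j).
\end{equation}
Sum over $j$, and use that $i\in\SN_j$ if and only if $j\in\SN_i$, to get the first inequality. The concave function $x\ln(1/x)$ lies below its tangent at $\tau$:
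\begin{equation}\label{eq:tangent}
x\ln(1/x)\le x\bigl(\ln(1/\tau)-1\bigr)+\tau .
\end{equation}
Summing this gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an equilibrium and let $L=\ln(n/\gamma)\ge0$. Summing Claim~\ref{claim:demand}(a) over a minimum dominating set gives
\begin{equation}\label{eq:X}
X\le(1+\ell)\gamma .
\end{equation}
Multiply Claim~\ref{claim:demand}(b) by $q_i$, sum over all nodes, and apply Claim~\ref{claim:entropy} with $\tau=\gamma/n$. This gives
\begin{equation}\label{eq:Q}
\ell Q\le X(L-1)+\gamma .
\end{equation}
Since $\ell+L-1\ge0$, we conclude that
\[
Q+X\le\frac{X(\ell+L-1)+\gamma}{\ell}
\le\frac{(1+\ell)(\ell+L-1)+1}{\ell}\,\gamma
=\Bigl(\ell+\Bigl(1+\frac1\ell\Bigr)L\Bigr)\gamma .
\]
The two special cases follow from $n/\gamma\le\Delta$.
\end{proof}

A small license suffices for a logarithmic bound: for $0<\ell<1$, inequalities \eqref{eq:X} and \eqref{eq:Q} still hold and give $\PoA=O((1+\ln\Delta)/\ell)$. The logarithm itself is unavoidable when identical nodes decide independently.

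\begin{theorem}[Optimality]\label{thm:tight}
On the complete network, where $\gamma=1$ and $\Delta=n$, the SGG-RC with any $\ell>0$ has an equilibrium of social cost at least $(1-o(1))p\ln n$. So does, in mixed strategies, every finite symmetric game in which a node's own action determines whether it lends and nodes without a lender buy their own copies.
\end{theorem}
\begin{proof}
On the complete network, the continuous map defined by \eqref{eq:cutoff} sends equal cutoffs to equal cutoffs, so the SGG-RC has a symmetric equilibrium. Every finite symmetric game has a symmetric mixed equilibrium~\cite{Nash51}. In either case, nodes lend independently with a common probability $t/n$, and the expected number of goods is $t+n(1-t/n)^n$. If $t\ge\ln n-\ln\ln n$, the first term suffices. Otherwise the second is at least $n\exp(-t)(1-t^2/n)\ge(1-o(1))\ln n$.
\end{proof}

On sparse networks the same rules do better, even if some degrees are large. The \emph{sharing graph} joins distinct nodes that are within $k$ hops of each other.

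\begin{theorem}[PoA on Sparse Networks]\label{thm:sparse}
Let $\ell=1$. If the edges of the sharing graph can be oriented so that all out-degrees are at most $\alpha$, where $\alpha\ge1$, then $\PoA\le2+4\alpha+4\ln(2\alpha)$.
\end{theorem}
\begin{proof}
By Claim~\ref{claim:demand}(b), $Q\le\sum q_ix_j$, where the sum is over ordered pairs $(i,j)$ of adjacent nodes of the sharing graph. Pairs whose edge points from $j$ to $i$ contribute at most $\alpha X$. By \eqref{eq:log}, pairs with $x_j\ge1/(2\alpha)$ contribute at most $X\ln(2\alpha)$. In every remaining pair the edge points from $i$ to $j$ and $x_j<1/(2\alpha)$, so these contribute at most $Q/2$. Thus $Q\le2(\alpha+\ln(2\alpha))X$, and $X\le2\gamma$ by \eqref{eq:X}.
\end{proof}

For $k=1$, one can take $\alpha=1$ on forests and $\alpha=3$ on planar networks. The theorem also applies to any network grown by adding nodes with at most $\alpha$ links each, as in preferential attachment. With a fixed access cost, the PoA is $n-1$ already on a star.

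\subsection{Which Access Costs Work}
One might guess that any noise in the fees would do. In fact the distribution matters at every scale. For a distribution $F$, which may depend on $n$, define
\[
A=\sup_{1/n\le z\le1}\frac{F(z)}{z},
\qquad
B=\sup_{0<z\le1}\frac{z}{F(z)+1/n}.
\]
The number $A$ is large when small fees are too common, and $B$ is large when they are too rare. Taking $z=1$ shows that $A\ge1$ and $B\ge1/2$.

\begin{theorem}[Characterization of Fee Distributions]\label{thm:char}
Let $k=\ell=1$, and let $\PoA_n(F)$ be the worst price of anarchy over networks with at most $n$ nodes when draws have distribution $F$. Then
\[
\max\Bigl(\frac A2,\frac B{12}\Bigr)\le\PoA_n(F)\le O(AB\log n),
\]
with an absolute implied constant. In particular, $\PoA_n(F)$ is polylogarithmic in $n$ if and only if both $A$ and $B$ are. The upper bound holds for every $k$.
\end{theorem}
\begin{proof}
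Recall that $1\le c_i\le2$ and $e_i\le n$.

For the upper bound, fix an equilibrium. If $e_i\ge2$, node $i$ lends whenever $\theta_i>2/e_i$, so $r_ie_i\le F(2/e_i)e_i\le2A$. If $e_i<2$, the bound $r_ie_i\le2A$ is immediate. By \eqref{eq:e}, $\sum_{j\in\SN_i}x_j\le2A+1\le3A$, and hence $X\le3A\gamma$.

If $q_i>0$, then $e_i\ge1$ by \eqref{eq:gain}. Node $i$ waits whenever $\theta_i\le1/(2e_i)$, so the definition of $B$ gives $1/(2e_i)\le B(r_i+1/n)$. Multiplying by $2q_ie_i$ and summing, we get
\[
Q\le2B\Bigl(\sum_iq_ir_ie_i+\frac1n\sum_iq_ie_i\Bigr).
\]
By \eqref{eq:e} and Claim~\ref{claim:entropy} with $\tau=1/n$, the first sum is at most $X\ln n+1$. The sum $\sum_iq_ie_i$ is the expected number of captive borrowers, which is at most $n$. Therefore $Q+X\le2B(3A\gamma\ln n+2)+3A\gamma=O(AB\gamma\log n)$.

For the lower bound $A/2$, we show that $\PoA_n(F)\ge F(z)/(2z)$ for all $z\in[1/n,1]$. This is trivial if $z>1/2$. Otherwise, take a star with $s=\lceil1/z\rceil-1$ leaves, so that $1/(2z)\le s<1/z$ and $s+1\le n$. In any equilibrium the center waits when its draw is at most $z$, because $zs<1$. In that event all $s$ leaves buy, early or late. The expected number of goods is at least $sF(z)\ge F(z)/(2z)$, while $\gamma=1$.

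For the lower bound $B/12$, define the \emph{$(m,s)$-fan} to consist of $m$ disjoint stars with $s$ leaves each, together with a hub adjacent to every other node. It has $\gamma=1$. Fix $z\in(0,1]$ and let $\rho=z/(F(z)+1/n)$. We show that $\PoA_n(F)\ge\rho/12$, which is trivial if $\rho<6$. Otherwise take $m=\lfloor\rho/6\rfloor\ge\rho/12$ and $s=\lceil1/z\rceil$. Since $s+1\le3/z$,
\begin{equation}\label{eq:fan}
m(s+1)\le\frac1{2(F(z)+1/n)}.
\end{equation}
In particular, the fan has at most $n/2+1\le n$ nodes.

Force the hub and all leaves to wait, and take an equilibrium among the star centers (Theorem~\ref{thm:exist}). A center $i$ has no neighboring lender, so $c_i=1$, and its leaves give $e_i\ge s$. Hence $r_i\le F(1/s)\le F(z)$. Every $\SN_j$ contains a center, so $x_j\le F(z)$ for all $j$. A forced node $i$ has $r_i=1$, and so \eqref{eq:e} and \eqref{eq:fan} give $e_i\le m(s+1)F(z)\le1/2<c_i$. It prefers to wait for every draw. The profile is thus an equilibrium of the unrestricted game. The hub never lends, so each star contains a buyer, and at least $m$ goods are bought.
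\end{proof}

Consider $F(z)=z^\beta$. If $\beta<1$, then $A=n^{1-\beta}$ and $B\le1$. If $\beta>1$, then $A=1$ and $B=\Theta(n^{1-1/\beta})$, as one sees by splitting the range at $z=n^{-1/\beta}$. This gives the last two rows of Table~\ref{tab:analysis}. The uniform distribution is the only member of this family with subpolynomial inefficiency. A deterministic fee $\theta p$ has $A=\min(1/\theta,n)$ and $B\ge\theta n$, so its PoA is $\Omega(\sqrt n)$ even if $\theta$ is tuned to $n$.

The other rules of the game are needed as well.

\begin{theorem}[Necessity of the Rules]\label{thm:rules}
Let $k=1$ and let $n$ be large. Each of the following holds on some network with at most $n$ nodes and $\gamma=1$.
\begin{enumerate}
\item[(a)] \emph{No license.} If $\ell=0$, then for every $F$ some equilibrium buys $n-1$ goods.
\item[(b)] \emph{No waiver.} Let $\ell=1$, and let each borrower pay its cheapest lender, breaking ties uniformly. For every $F$, there is such a network on which every equilibrium buys $\Omega(\sqrt n)$ goods in expectation.
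\item[(c)] \emph{No privacy.} Let $\ell=1$, and let uniform draws be announced before the nodes decide. With probability at least $1/2$, the resulting game has a pure equilibrium that buys $\Omega(n/\log n)$ goods.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\subsection{Unequal Prices, Travel Costs and Partial Information}
In practice nodes face different prices, prefer nearby lenders, and know only part of the network. The fee rule extends to this setting as follows: \emph{charge a borrower a random fraction of what you save it}.

A \emph{state} $\omega$ is drawn from a finite set according to a common prior. It specifies a price $p_i>0$ and a signal $\sigma_i$ for each node. It also specifies a \emph{travel cost} $d_{ij}\in[0,\infty]$ that $j$ incurs when it uses $i$'s good, with $d_{jj}=0$. We assume that $\sigma_i$ reveals $p_i$. Otherwise the joint distribution is arbitrary, and travel costs need be neither symmetric nor metric. The uniform draws $\theta_i$ are independent of each other and of $\omega$. Node $i$ decides knowing $(\sigma_i,\theta_i)$, and its license costs $\ell p_i$.

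For a set $S$ of lenders, let
\[
D_j(S)=\min\Bigl(p_j,\ \min_{i\in S}d_{ij}\Bigr),\qquad D(S)=\sum_jD_j(S).
\]
A waiting node $j$ uses a nearest lender $i$ if $d_{ij}<p_j$, and pays it $\theta_i(D_j(S\setminus\{i\})-D_j(S))$. Otherwise it buys late. Prices and travel costs must thus be observable when loans are settled. The social cost is $\E[\sum_{i\in S}p_i+D(S)]$. The basic game is the case of a single state, equal prices, and $d_{ij}=0$ within $k$ hops and $\infty$ beyond.

Let $\OPT$ be the minimum social cost over all strategy profiles, and let $P=\E\sum_jp_j$ be the cost without sharing. We call $P/\OPT\ge1$ the \emph{gain from sharing}. It is at most $n$ if all prices are equal.

\begin{theorem}[PoA in the General Model]\label{thm:general}
For $\ell\ge1$, every Bayes--Nash equilibrium has social cost at most
\[
\Bigl(\ell+\Bigl(1+\frac1\ell\Bigr)\ln\frac P{\OPT}\Bigr)\OPT .
\]
\end{theorem}
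\begin{proof}
Let $S$ be the random set of lenders in the equilibrium. We now use $e_i,w_i,c_i$ for random amounts of money. Put
\[
m_i=D(S\setminus\{i\})-D(S\cup\{i\}),\qquad y_i=D_i(S\setminus\{i\}),\qquad e_i=m_i-y_i\ge0 .
\]
If $i$ lends, it collects $\theta_ie_i$. If it waits, its outlay $w_i$, including travel, lies in $[y_i,p_i]$. Let $c_i=(1+\ell)p_i-w_i$. All these variables are determined by $\omega$ and the draws and actions of the other nodes. Write a bar for expectation conditional on $\sigma_i$. As in \eqref{eq:cutoff}, node $i$ waits with probability $r_i=\bar c_i/\max(\bar c_i,\bar e_i)$, which is a function of $\sigma_i$. With $q_i=1-r_i$, we obtain
\begin{equation}\label{eq:general}
r_i\bar m_i\le\bar c_i+\bar y_i\le(1+\ell)p_i,
\qquad
r_i\bar m_i\ge\bar c_i\ge\ell p_i\ \text{ if }q_i>0 .
\end{equation}

We first bound $X=\E D(S)$. The social cost depends on draws and private coins only through the actions. By fixing their best realization, we get an optimal profile in which each action depends only on the node's signal. Let $O$ be its set of lenders, and let $o_i$ be the indicator of $i\in O$. Since each $D_j$ is a minimum,
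\[
D(S)-D(O)\le D(S)-D(S\cup O)\le\sum_{i\in O\setminus S}m_i .
\]
Given $\omega$, the event $i\notin S$ has probability $r_i$ and is independent of $m_i$. Moreover, $o_ir_i$ is a function of $\sigma_i$. Hence, by \eqref{eq:general},
\[
X\le\E D(O)+\sum_i\E[o_ir_i\bar m_i]\le\E D(O)+(1+\ell)\sum_i\E[o_ip_i]\le(1+\ell)\OPT .
\]

Next we bound $Q=\E\sum_iq_ip_i$. By \eqref{eq:general}, $\ell Q\le\E\sum_iq_ir_i\bar m_i=\E\sum_iq_ir_im_i$. Fix $\omega$, and let $W_{jt}=\{i:d_{ij}\le t\}$ and $x_{jt}=\prod_{i\in W_{jt}}r_i$. We have $D_j(S)=\int_0^{p_j}\mathbf 1[S\cap W_{jt}=\emptyset]\,dt$, and decisions are independent given $\omega$. Therefore $\E[D(S)\mid\omega]=\sum_j\int_0^{p_j}x_{jt}\,dt$, and
\[
\sum_iq_ir_i\,\E[m_i\mid\omega]
=\sum_j\int_0^{p_j}x_{jt}\sum_{i\in W_{jt}}q_i\,dt
\le\sum_j\int_0^{p_j}x_{jt}\ln\frac1{x_{jt}}\,dt .
\]
Apply \eqref{eq:tangent} with $\tau=\OPT/P$ and average over $\omega$. With $L=\ln(P/\OPT)$, this gives $\ell Q\le X(L-1)+\OPT$.

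We have proved \eqref{eq:X} and \eqref{eq:Q} with $\OPT$ in place of $\gamma$. The last calculation in the proof of Theorem~\ref{thm:main} now bounds the social cost $Q+X$.
\end{proof}

The benchmark $\OPT$ uses the same information as the nodes. If every node knows all prices and travel costs, it is the expected optimum of the underlying facility location problem. The signals can then act as a correlation device, so the bound also covers correlated equilibria whose recommendations are independent of the draws.

\section{Dynamics}
\label{sec:dynamics}
We return to the basic game with $\ell=1$ and $\Delta\ge2$, and show that the nodes need not reach an equilibrium to obtain its guarantee. The game is repeated with fresh draws. In each round, node $i$ lends if $\theta_i>r_i$. By \eqref{eq:cutoff}, every best-response cutoff lies in $[1/\Delta,1]$, and we allow any starting cutoffs in this range.

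Algorithm~\ref{alg:adjust} lowers a node's cutoff when lending at the cutoff is profitable, and raises it otherwise. Each node uses only its own expected payoffs.

\begin{algorithm}[h]
\caption{\label{alg:adjust}Cutoff Adjustment}
\SetKwInOut{Input}{Input}
\Input{initial cutoffs $r_i\in[1/\Delta,1]$, step size $\eta=\Delta^{-3}$}
\For{each round}{
\For{all nodes $i$ simultaneously}{
$g_i\leftarrow r_ie_i-c_i$, evaluated at the current cutoffs\\
$r_i\leftarrow\min(1,\ r_i\exp(-\eta g_i))$
}
}
\end{algorithm}

\begin{theorem}[Cost of Cutoff Adjustment]\label{thm:dynamics}
Over any $T\ge\Delta^4\ln^2\Delta$ consecutive rounds of Algorithm~\ref{alg:adjust}, the average social cost is at most $(3+2\ln\Delta)\gamma p$.
\end{theorem}
\begin{proof}
Let $u_i=\ln(1/r_i)$. The update is $u_i'=\max(0,u_i+\eta g_i)$, and $|g_i|\le\Delta$. If $g_i>0$, then $r_ie_i>1$, so $u_i<\ln(\Delta-1)$ and $u_i'\le\ln(\Delta-1)+\Delta^{-2}\le\ln\Delta$. Hence $u_i$ always stays in $[0,\ln\Delta]$.

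Write $\langle\cdot\rangle$ for the average over the $T$ rounds. We have $u_i'\ge u_i+\eta g_i$ and $(u_i')^2\le u_i^2+2\eta u_ig_i+\eta^2\Delta^2$. Telescoping these inequalities gives
\[
\langle g_i\rangle\le\frac{\ln\Delta}{\eta T}\le\frac1{\Delta\ln\Delta},
\qquad
\langle u_ig_i\rangle\ge-\frac{\ln^2\Delta}{2\eta T}-\frac{\eta\Delta^2}2\ge-\frac1\Delta .
\]
Let $M_i=\sum_{j\in\SN_i}x_j$. By \eqref{eq:e} and \eqref{eq:c}, $g_i+1\le M_i\le g_i+2$. Summing the upper bound over a minimum dominating set gives $\langle X\rangle\le(2+1/(\Delta\ln\Delta))\gamma$. Since $q_i\le u_i$ and $\sum_iu_iM_i=H$, the lower bound gives $Q\le H-\sum_iu_ig_i$. Thus $\langle Q\rangle\le\langle H\rangle+n/\Delta$. Finally, apply Claim~\ref{claim:entropy} with $\tau=1/\Delta$ and use $n/\Delta\le\gamma$:
\[
\langle Q+X\rangle\le\langle X\rangle\ln\Delta+2\gamma\le(3+2\ln\Delta)\gamma .\qedhere
\]
\end{proof}

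The theorem bounds the average cost. We do not claim that the cutoffs converge.

\section{Related Work}
\label{sec:related}
The SGG is a network form of the best-shot game~\cite{Hir83}. See Bramoull\'e and Kranton~\cite{BK07} and Galeotti et al.~\cite{GGJVY10} for public goods on networks. The closest work is that of Shin et al.~\cite{SLEP17}, from which we take the setting, the objective and the idea of access costs. Feldman et al.~\cite{FKLP13} study cutoff equilibria for locally public goods with private values, with the aim of maximizing a seller's revenue.

Several papers avoid bad equilibria with the help of a planner. Dall'Asta, Pin and Ramezanpour~\cite{DPR11} reach the best equilibrium of the best-shot game by simulated annealing, in the limit of infinite time. Balcan et al.~\cite{BKPS11} steer covering games by advertising a centrally computed solution. Other mechanisms collect messages and compute the outcome from them. These include the Nash implementation of Sharma and Teneketzis~\cite{ST12} for divisible local public goods, and truthful versions of the greedy algorithm, both centralized~\cite{DMV05} and distributed~\cite{HR24}. The latter two also have logarithmic guarantees. In our game nodes send no reports, and each decides for itself whether to buy.

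Among price-of-anarchy results, the nearest is by Piliouras, Valla and V\'egh~\cite{PVV12}. Using compulsory payments and large penalties, they design a hitting set game whose pure price of anarchy is the maximum size of a hyperedge. For domination, their bound is $\Delta$, compared with our $O(\log\Delta)$. They suggest looking for further games whose price of anarchy matches an integrality gap. Like them, we read a dual solution off an equilibrium: Claim~\ref{claim:demand}(a) says that $x/(1+\ell)$ is feasible for the dual of the dominating set linear program.

Our ingredients also have precedents. Price competition pays a supplier its marginal contribution in Vetta's facility location game~\cite{Vet02}. The excess entry behind Theorem~\ref{thm:rules}(b) is the business-stealing effect of Mankiw and Whinston~\cite{MW86}. Private noise selects equilibria in global games~\cite{CvD93}, and Halac, Lipnowski and Rappoport~\cite{HLR21} use privately randomized contracts to remove bad equilibria in teams. Sampling nodes and then adding the undominated ones is a classical construction~\cite{AS}, and the logarithmic integrality gap is due to Lov\'asz~\cite{Lov75}. Dual variables that decay exponentially with coverage, and local updates driven by them, are standard in covering algorithms~\cite{You95,AK09}. What is new here is that uniformly random fees make selfish nodes produce suitable sampling probabilities in every equilibrium, and that essentially no other fee distribution does so in this game.

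\section{Final Words}
\label{sec:conclusion}
A fixed access cost makes an efficient outcome stable. A private, uniformly random one, combined with a license and a waiver under competition, keeps every equilibrium within a logarithmic factor of the optimum. With $\ell=1$, an organization can adopt these rules knowing only the price of the good.

The guarantee concerns expected cost, and it relies on the model in specific ways. Nodes must be able to buy late, draws must stay private until the decisions are made, and lenders must not be able to charge more than they drew. We have also assumed that one good can serve any number of neighbors. Whether a similarly simple rule works for goods with limited capacity, or when friends can collude, remains open.

\appendix
\section{Proof of Theorem~\ref{thm:rules}}
\label{sec:appendix}
\begin{proof}
(a) On a star with $n\ge3$ nodes, let all leaves lend and let the center wait. The center borrows for free and would earn no fees by lending. A leaf spends $p$ whether it lends or waits. This is an equilibrium.

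(b) A waiting node still spends between $0$ and $p$. So a node lends if its expected revenue exceeds $2p$, and waits if that revenue is below $p$. Let $z_0=F^{-1}(1/2)$ and $z_1=F^{-1}(3/4)$. Then
\[
\Pr[\theta\le z_0]\ge\tfrac12,\qquad\Pr[z_0\le\theta\le z_1]\ge\tfrac14,\qquad\Pr[\theta\ge z_1]\ge\tfrac14 .
\]

Suppose first that $z_0<1/\sqrt n$, and take a star with $\lfloor\sqrt n\rfloor$ leaves. With probability at least $1/2$, the center draws at most $z_0$. It then cannot earn $p$, so it waits and every leaf buys.

Otherwise take the $(m,s)$-fan with $s=\lceil16\sqrt n\rceil+1$ and $m=\lfloor(n-1)/(s+1)\rfloor=\Omega(\sqrt n)$. We show that in any equilibrium each star buys at least $1/4$ of a good in expectation. This is clear if the expected number of its leaves that lend is at least one. If not, more than $s-1$ of them wait in expectation. Suppose that the star's center draws $\theta\in[z_0,z_1]$ and lends. With probability at least $1/4$, independently of the leaves' actions, the hub's draw is at least $\theta$. In that event each waiting leaf rents from the center with probability at least $1/2$. The center's expected revenue therefore exceeds $z_0p(s-1)/8\ge2p$. So it lends for these draws, which have probability at least $1/4$.

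(c) Let $s=\lceil\log_2n\rceil+1\ge3$. Take $m=\lfloor(n-1)/s\rfloor$ disjoint cliques of size $s$ and a hub adjacent to all their nodes. With probability at least $1-n2^{-s}\ge1/2$, every clique has a member whose draw is at least $1/2$. Let one such member of each clique lend, and let all other nodes wait. A lender pays $2p$ and collects at least $(s-1)p/2\ge p$, whereas it would spend $p$ if it waited. Any other node would have no captive borrowers if it lent. This is an equilibrium with $m=\Omega(n/\log n)$ goods.
\end{proof}

\end{document}
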